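# Spurious Collinearity in the Nonparanormal: A Sharp Sample Size Threshold for Joint Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional theory for the nonparanormal treats estimators that first fix the marginal transformations and then fit a precision matrix. We determine how many observations are needed to fit the two together. If the transformations of $p$ variables are monotone and Winsorized at level $\delta$, there is a sharp threshold at $n=p\log(1/\delta)$. Below it, some transformations make the data exactly collinear and the likelihood is unbounded. Above it, no such transformations exist, but fitted conditional variances are too small by the factor $1-p\log(1/\delta)/n$. These results hold for every well-conditioned latent correlation matrix, whatever its graph.

**Keywords:** Graphical models, Gaussian copula, maximum likelihood threshold, Winsorization, phase transition

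## 1. Introduction

Counting parameters tells us when a Gaussian likelihood can be maximized: the sample covariance of $p$ variables is invertible exactly when $n>p$. The nonparanormal of Liu, Lafferty and Wasserman (2009), henceforth LLW, adds an unknown monotone transformation of each variable. A transformation has about $n$ free values on the sample, but these are tied by inequalities, so counting no longer applies. In this paper we show that a transformation Winsorized at level $\delta$ costs $\log(1/\delta)$ observations, regardless of the graph.

LLW estimate the transformations $f$ by Winsorized normal scores and pass the transformed sample covariance $S_n(f)$ to a Gaussian likelihood. The argument for their persistency theorem bounds the entries of $S_n(f)$ uniformly over a class of monotone $f$. Two improvements suggest themselves. One is to control the spectrum of $S_n(f)$ uniformly, and the other is to let the likelihood choose $f$. Both need $S_n(f)$ to be invertible throughout the class. We find the sample size at which this begins to hold, including its constant. Figure 1 gives the values for the two classes that occur in LLW.

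| Transformations | Threshold sample size |
|---|---|
| known | $p$ |
| monotone, bounded by $C\sqrt{\log n}$ | $p\log\log p$ |
| monotone, Winsorized at the level of LLW | $\frac14\,p\log p$ |
| monotone, Winsorized at level $\delta$ | $p\log(1/\delta)$ |

*Figure 1. Sample sizes needed for the joint fit to exist, up to a factor $1+o(1)$. Transformations are standardized to unit variance.*

The rates of LLW have been improved by rank correlations (Liu et al., 2012; Xue and Zou, 2012) and by a sharper analysis of normal scores (Mai, He and Zou, 2023). None of these methods optimizes over $f$. Joint fitting is studied in fixed dimension by Breiman and Friedman (1985), Chen, Fan and Tsyrennikov (2006) and Hothorn (2024). For related work on additive isotonic regression, see Mammen and Yu (2007) and Fang and Meinshausen (2012). We know of no published threshold for joint nonparanormal fitting in growing dimension.

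The closest results in spirit are the phase transitions of Cover (1965), Amelunxen et al. (2014) and Candès and Sur (2020), and the universality theorem of Oymak and Tropp (2018). They concern designs that are in general position, are Gaussian, or have independent entries. Our design consists of nested indicators of rare events, dependent both within and between variables. The main tool is a version of the inequality of Gordon (1988) for such designs.

Section 2 recalls the Gaussian case, and Section 3 defines the joint fit. The results are stated in Section 4 and proved in Section 5.

## 2. Likelihood Thresholds for Undirected Graphs

Given a sample covariance $S$ and a graph $G$, Gaussian maximum likelihood minimizes $\operatorname{tr}(\Omega S)-\log|\Omega|$ over positive definite $\Omega$ that vanish at the missing edges of $G$. Suppose $Sv=0$ for a unit vector $v$ supported on a clique. Then $\Omega=I+\lambda vv^T$ is feasible, and

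$$\operatorname{tr}(\Omega S)-\log|\Omega|=\operatorname{tr}S-\log(1+\lambda)\to-\infty\quad\text{as }\lambda\to\infty. \tag{1}$$

For Gaussian data, such a $v$ exists exactly when $n$ is at most the size of the clique. The sample size needed for a general graph is its *maximum likelihood threshold* (Gross and Sullivant, 2018).

Above the threshold, overfitting can be read from the conditional variances. The residual variance of variable $j$, regressed on the other $p-1$ variables and a constant, is distributed as $\chi^2_{n-p}/(n\Omega_{jj})$. It is therefore too small by the factor $1-p/n$.

## 3. Joint Estimation of the Nonparanormal

Let $X^{(1)},\dots,X^{(n)}$ be independent nonparanormal vectors. That is, there are strictly increasing $h_1,\dots,h_p$ such that $h(X^{(i)})\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$. Write $\Omega^0=\Sigma^{-1}$.

Call $f=(f_1,\dots,f_p)$ *standardized* if each $f_j$ is nondecreasing and the values $f_j(X_j^{(i)})$ have sample mean zero and sample variance one. This excludes the trivial fit $f=0$. For $\delta n$ an integer, define two classes of standardized transformations.

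- In $\mathcal W_\delta$, each $f_j$ is constant on the $\delta n$ smallest observations of variable $j$, and also on the $\delta n$ largest.
- In $\mathcal M_\delta$, each $f_j$ satisfies $\max_i|f_j(X_j^{(i)})|\le\delta^{-1/2}$.

The variance constraint gives $\mathcal W_\delta\subset\mathcal M_\delta$. Let $\tilde h_j=\Phi^{-1}(\tilde F_j)$, where $\tilde F_j$ is the empirical distribution function clipped to $[\delta,1-\delta]$. After standardization, these Winsorized normal scores belong to $\mathcal W_\delta$.

Up to a constant, the sample risk of LLW is

$$\hat R(f,\Omega)=\tfrac12\{\operatorname{tr}(\Omega S_n(f))-\log|\Omega|\}.$$

A *joint fit* minimizes $\hat R$ over $\Omega\succ0$ and $f\in\mathcal F$, where $\mathcal F$ is any class with $\mathcal W_\delta\subset\mathcal F\subset\mathcal M_\delta$. We also consider the fitted conditional variance

$$\hat\sigma_j^2=\inf_{f\in\mathcal F}\ \min_b\ \frac1n\sum_{i=1}^n\Big(\tilde h_j(X_j^{(i)})-b_0-\sum_{k\ne j}b_kf_k(X_k^{(i)})\Big)^2 .$$

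Its target is $1/\Omega^0_{jj}$, the least mean squared error with which any function of the other variables predicts $h_j(X_j)$.

## 4. Theoretical Results

The quantities $p$, $\Sigma$ and $\delta$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a constant $K$.

**Assumption 2.** $\delta\to0$, and $\delta\ge n^{-1+c}$ for a constant $c>0$.

No sparsity is assumed. Put

$$\gamma_n=\frac{p\log(1/\delta)}{n}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, the following hold with high probability.*

*(i) If $\liminf\gamma_n>1$, then $S_n(f)$ is singular for some $f\in\mathcal W_\delta$ whose only ties are those required by Winsorization. Hence $\hat R$ is unbounded below.*

*(ii) If $\limsup\gamma_n<1$, then $S_n(f)$ is nonsingular for every $f\in\mathcal M_\delta$, and a joint fit exists over both $\mathcal W_\delta$ and $\mathcal M_\delta$.*

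The second theorem measures the damage before the threshold is reached.

**Theorem 4.2.** *Under Assumptions 1 and 2, suppose $\gamma_n\to\gamma\in[0,\infty)$. Then for every deterministic sequence of indices $j$,*

$$\Omega^0_{jj}\,\hat\sigma_j^2\ \xrightarrow{P}\ \max(1-\gamma,0).$$

Both Gaussian facts of Section 2 thus carry over, with $p\log(1/\delta)$ in place of $p$. In particular, $\hat\sigma_j^2$ is consistent if and only if $\gamma=0$.

The next corollary is immediate, after rounding $\delta$ to a multiple of $1/n$.

**Corollary 4.3.** *At the level $\delta=1/(4n^{1/4}\sqrt{\pi\log n})$ used by LLW, the threshold is $p\sim4n/\log n$. For standardized monotone functions bounded by $C\sqrt{\log n}$, the bound in their persistency theorem, it is $p\sim n/\log\log n$.*

The lower bound also applies to sparse graphs with any number of vertices, and to the full likelihood.

**Corollary 4.4.** *Fix $\epsilon>0$. Suppose the fitted graph has a clique of size $d$ whose latent correlation matrix satisfies Assumption 1. The following hold with high probability, with $\Omega$ restricted to the graph.*

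*(i) If Assumption 2 holds and $n\le(1-\epsilon)d\log(1/\delta)$, then $\hat R$ is unbounded below over $\mathcal W_\delta$.*

*(ii) If $n\le(1-\epsilon)d\log d$, there are smooth bijections $f_j$ with positive derivatives at which the nonparanormal log-likelihood, including its Jacobian term, is unbounded above in $\Omega$.*

Since $f$ is held fixed in (ii), no finite roughness penalty on $f$ removes the problem.

**Remark.** Some truncation is necessary in Theorem 4.1(ii). If $\Sigma=I$ and $p/\sqrt n\to\infty$, then with high probability two variables attain their maxima at the same observation. For $\delta=1/n$, the standardized indicators of these maxima are admissible and coincide.

## 5. Proofs

The problem depends only on ranks, so we work with the latent $n\times p$ matrix $Z$, whose columns are $Z_j$. We will reduce to $p\le n$, and assume this in the lemmas.

Write $L=\log n$. The notation $a\lesssim b$ means $a\le L^Cb$ for a constant $C$ and all large $n$. Fix $\kappa\in(0,1/16)$ with $\delta\ge n^{-1+16\kappa}$, and put $k_0=\lceil n^{1-6\kappa}\rceil$.

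**Function classes.** Let $\nu=N(0,1)$, and let $\|f\|$ be the $L^2(\nu)$ norm. Functions are called centered if they have mean zero under $\nu$. Cut the line into $N$ cells of equal $\nu$-mass, where $N\in[n^4,2n^4)$ is a power of two. A *step function* is constant on each cell.

Let $\mathcal H_B$ be the set of centered monotone step functions, in either direction, with $\|f\|_\infty\le B\|f\|$. For a power of two $m\le N$, let $\mathcal C_m$ be the cone of centered nondecreasing step functions that are constant on each tail of mass $1/m$. Then $\mathcal C_m\subset\mathcal H_{\sqrt m}$.

**Independent noise.** Fix $\alpha\in(0,1/(2K)]$ and write

$$Z=W+\sqrt\alpha\,\xi.$$

Here $W$ has independent $N(0,\Sigma-\alpha I)$ rows, and $\xi$ is independent of $W$ with independent standard normal entries. Constants may depend on $K$, $\alpha$ and $\kappa$.

Put $r=\sqrt{1-\alpha}$ and $\bar f(w)=\mathbb Ef(w+\sqrt\alpha\,\xi_{11})$. If $f=\sum_kc_kH_k$ in the orthonormal Hermite basis, then $\bar f(w)=\sum_kc_kr^kH_k(w/r)$. Define

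$$\|\bar f\|^2=\sum_kr^{2k}c_k^2,\qquad Tf=\sum_k\sqrt{1-r^{2k}}\,c_kH_k .$$

Then $\|Tf\|^2=\mathbb E\operatorname{Var}(f(Z_{ij})\mid W)$, and $\alpha\|f\|^2\le\|Tf\|^2\le\|f\|^2$ for centered $f$. For a tuple $f=(f_j)$, put

$$Af=\sum_jf_j(Z_j),\qquad \bar Af=\sum_j\bar f_j(W_j),\qquad |f|^2=\sum_j\|Tf_j\|^2,$$

with functions applied entrywise. Finally, $\zeta,\zeta_j,\zeta_{ij}$ denote independent isonormal Gaussian processes on $L^2(\nu)$, and $g\sim N(0,I_n)$. All are independent of each other and of the data.

### 5.1 Preliminary lemmas

**Lemma 5.1** (Additive sums). *Let $\phi_{ij}$ be a function of $W_{ij}$ and of auxiliary variables that are independent across $(i,j)$ and independent of $W$. Put $F=\sum(\phi_{ij}-\mathbb E\phi_{ij})$, and suppose $\sum\operatorname{Var}\phi_{ij}\le v$. Then $\mathbb EF^2\le2Kv$. If also $|\phi_{ij}|\le b$, then*

$$\mathbb P\{|F|>C(\sqrt{vx}+bx)\}\le2e^{-x}.$$

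*For a family of such sums with log-cardinality $\lesssim n$, the $L^n$ norm of $\max|F|$ is $\lesssim\sqrt{nv}+nb$.*

*Proof.* Suppose a centered Gaussian vector $(G_k)$ has correlation matrix at most $qI$. By Theorem 1(i) of Chen, Dafnis and Paouris (2015),

$$\mathbb E\prod_k u_k(G_k)\le\prod_k\big(\mathbb Eu_k(G_k)^q\big)^{1/q}$$

for nonnegative $u_k$. This applies to the entries of $W$ with $q=2K$. Conditioning on $W$ and using Jensen's inequality, we obtain

$$\mathbb Ee^{\lambda F}\le\prod_{ij}\big(\mathbb Ee^{q\lambda(\phi_{ij}-\mathbb E\phi_{ij})}\big)^{1/q}.$$

Expansion at $\lambda=0$ gives the variance bound, which extends to unbounded $\phi_{ij}$ by truncation. The usual proof of Bernstein's inequality gives the tail bound. A union bound and integration give the last claim. ∎

**Lemma 5.2** (Single columns). *For fixed $e\in\mathbb R^n$, let*

$$R(e)=\max_j\ \sup\{|\langle e,f(Z_j)\rangle|:f\in\mathcal H_{\sqrt n},\ \|f\|\le1\}.$$

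*Then $\mathbb ER(e)\lesssim\sqrt n\,\|e\|_\infty$. Moreover, with high probability, for all $j$ and all monotone step functions $f$,*

$$n^{-1}\|f(Z_j)\|_2^2\le2\|f\|^2+CL\|f\|_\infty^2/n. \tag{2}$$

*Proof.* Take $\|e\|_\infty=1$. By Bernstein's inequality, with probability at least $1-n^{-10}$,

$$\Big|\sum_ie_i\{1_U(Z_{ij})-\nu(U)\}\Big|\le C\big(\sqrt{n\nu(U)L}+L\big)$$

for all $j$ and all half-lines $U$ made of cells. Write

$$f=\int_0^{\sqrt n}\big(1\{f>t\}-1\{f<-t\}\big)\,dt.$$

Both level sets are half-lines of mass at most $\min(1,t^{-2})$, so integration gives $R(e)\lesssim\sqrt n$. On the exceptional event, $R(e)\le n^{3/2}$.

With $e=\mathbf 1$, the same bound shows that the empirical mass of $U$ is at most $2\nu(U)+CL/n$. Integrating over the level sets of $f^2$ gives (2). ∎

**Lemma 5.3** (Rounding). *There is a set $\mathcal N$ of tuples of centered monotone step functions, with $\log|\mathcal N|\lesssim n$, for which the following holds. Let $B\le\sqrt n$ and $f\in\mathcal H_B^p$. Suppose $\sum_j\|f_j\|\le L\sqrt n$, and each nonzero $f_j$ has $\|f_j\|\ge n^{-2}$. Then there is a random $f^\sharp\in\mathcal N$ with independent components such that $\mathbb Ef^\sharp=f$, each $f_j^\sharp$ is a nondecreasing function of $f_j$, and pointwise*

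$$|f_j^\sharp-f_j|\le C\eta_j\big(|f_j|+\|f_j\|\big),\qquad \eta_j=\frac1{L\max(1,\sqrt n\|f_j\|)}. \tag{3}$$

*In particular, $\|f_j^\sharp-f_j\|\le C\|f_j\|/L$ and $f_j^\sharp\in\mathcal H_{2B}$ for large $n$.*

*Proof.* For nonzero $f_j$ we have $\eta_j\|f_j\|\ge n^{-3}$. We can therefore choose levels $0=x_0<x_1<\cdots$ in $n^{-3}\mathbb Z$ with

$$1\le\frac{x_{k+1}-x_k}{\eta_j(x_k+\|f_j\|)}\le2.$$

At most $CL/\eta_j$ of the levels $\pm x_k$ are needed to cover the range of $f_j$.

Draw one uniform variable $V_j$. Round a value $x$ between consecutive levels $a<b$ up if $V_j<(x-a)/(b-a)$, and down otherwise. Then center the resulting function. This operation is monotone and unbiased, and it satisfies (3).

Before centering, the rounded tuple has at most $CL\sum_j\eta_j^{-1}\lesssim n$ jumps, and its values lie in $n^{-3}\mathbb Z\cap[-n^2,n^2]$. Each jump has polynomially many possible columns, locations and values. This bounds $|\mathcal N|$. ∎

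The next lemma is the source of the factor $\log(1/\delta)$.

**Lemma 5.4** (Dimension of one transformation).

*(i) Let $\hat f$ be the projection of $\zeta$, restricted to step functions, onto $\mathcal C_m$. As $m\to\infty$, we have $\|\hat f\|/\sqrt{\log m}\to1$ and $\|\bar{\hat f}\|/\sqrt{\log m}\to0$ in mean square.*

*(ii) Let $\Theta=\sup_{0\ne f\in\mathcal H_B}|\zeta(Tf)|/\|Tf\|$. If $B\to\infty$ and $B\le\sqrt n$, then $\mathbb E\Theta^2\le(1+o(1))\log B^2$.*

*Proof.* The projection satisfies $\zeta(f)\le\langle\hat f,f\rangle$ on $\mathcal C_m$, with equality at $f=\hat f$.

(i) Let $D=\mathbb E\|\hat f\|^2$, the statistical dimension of $\mathcal C_m$. The centered monotone cone on $M$ equiprobable intervals has statistical dimension $\sum_{k=2}^M1/k$ (Amelunxen et al., 2014). Taking $M=m$ gives a subcone of $\mathcal C_m$, so $D\ge\log m-1$.

For the upper bound, index the standardized indicator of $\{\Phi(z)>u\}$ by $x=\log(u/(1-u))$. Two such indicators have inner product $e^{-|x-x'|/2}$. The cone $\mathcal C_m$ is generated by a finite index set in $[-\log m,\log m]$.

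Fix this set and $w>0$, and let $M\to\infty$. The indices of the points $u=k/M$ have mesh tending to zero on $|x|\le\log M-\log\log M$. They therefore contain

$$b=(1-o(1))\frac{2\log M}{2\log m+w}$$

asymptotically exact translates of our set, separated by gaps of at least $w$. By continuity in the Gram matrix, each translate generates a cone of statistical dimension $D+o(1)$.

Let $\hat f_1,\dots,\hat f_b$ be the projections onto these cones, and let $F=\sum_l\hat f_l$. The kernel $e^{-|x-x'|/2}$ is Markov, so

$$|\langle\hat f_k,\hat f_l\rangle|\le e^{-|k-l|w/2}\|\hat f_k\|\|\hat f_l\|.$$

Hence $\|F\|^2\le\coth(w/4)\sum_l\|\hat f_l\|^2$, while $\zeta(F)=\sum_l\|\hat f_l\|^2$. Since $F$ lies in the monotone cone on $M$ intervals, it follows that $\log M\ge\tanh(w/4)\,b\,(D+o(1))$. Thus

$$D\le(\log m+w/2)\coth(w/4).$$

Taking $w=\sqrt{\log m}$ gives $D\sim\log m$. As $\|\hat f\|$ is a 1-Lipschitz function of a standard Gaussian vector, its variance is at most one. This proves the first limit.

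If $\hat f\neq0$, it jumps at the endpoint of $U=\{\hat f>0\}$. Complementary slackness then gives

$$\|\hat f\|_{L^1(\nu)}=2\langle\hat f,1_U\rangle=2\zeta(1_U-\nu(U)),$$

which is at most twice the supremum of a Brownian bridge. For any $a>0$,

$$|\langle\hat f,H_k\rangle|\le a\|\hat f\|_{L^1(\nu)}+\|\hat f\|\,\big\|H_k1\{|H_k|>a\}\big\|.$$

Each Hermite coefficient is therefore $o(\sqrt{\log m})$ in mean square. Summing with weights $r^{2k}$ proves the second limit.

(ii) Choose a power of two $m\asymp B^2\log B$, and let $f\in\mathcal H_B$ be nondecreasing. Write $f=f_1+f_2$, where $f_1\in\mathcal C_m$ and the centered function $f_2$ carries the jumps in the two tails.

These jumps total at most $2B\|f\|$, so $\|f_2\|\le2B\|f\|/\sqrt m=o(\|f\|)$. Likewise, $|\zeta(f_2)|/\|f\|$ is at most $2B$ times the supremum of an absolute Brownian bridge over the tails, which is $o(1)$ in mean square. Also,

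$$|\zeta(f)-\zeta(Tf)|\le\|f\|\Big(\sum_{k\ge1}r^{4k}\zeta(H_k)^2\Big)^{1/2}, \tag{4}$$

and the last factor is bounded in mean square. Finally, $\zeta(f_1)\le\langle\hat f,f\rangle+\|\hat f\|\|f_2\|$, and

$$\langle\hat f,f\rangle\le\|T^{-1}\hat f\|\,\|Tf\|\le\big(\|\hat f\|^2+\alpha^{-1}\|\bar{\hat f}\|^2\big)^{1/2}\|Tf\|.$$

By (i), $\zeta(Tf)/\|Tf\|$ is bounded, uniformly in $f$, by a variable whose ratio to $\sqrt{\log m}$ tends to one in mean square. The same holds for $-\zeta$, and hence for the larger of the two bounds. ∎

### 5.2 A comparison inequality

Fix a set $I$ of rows and a set $J$ of columns, which we call *frozen*. Let $\mathcal G$ be generated by $W$ and the $\xi_{ij}$ with $i\in I$ or $j\in J$.

Let $\mathcal S$ and $\mathcal S'$ be deterministic finite sets of log-cardinality $\lesssim n$. One of them, in either order, indexes vectors $y$ that vanish on $I$. The other indexes tuples $f$ of monotone step functions that vanish on $J$.

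The proof below combines the smoothed maximum of Chatterjee (2005) with the interpolation method of Nourdin, Peccati and Viens (2014).

**Lemma 5.5.** *Suppose every indexed pair satisfies*

$$\|y\|_2^2\sum_j\|f_j\|^2\lesssim n,\qquad \|y\|_\infty\max_j\|f_j\|_\infty\lesssim n^{-5\kappa}.$$

*Let $\psi_{ss'}$ be $\mathcal G$-measurable. With probability at least $1-\exp(-n^{1-4\kappa})$,*

$$\min_s\max_{s'}\{\langle y,Af-\bar Af\rangle+\psi\}\ \ge\ \mathbb E_{g,\zeta}\min_s\max_{s'}\Big\{|f|\langle g,y\rangle+\|y\|_2\sum_j\zeta_j(Tf_j)+\psi\Big\}-L^Cn^{1-\kappa}.$$

*Proof.* Write $a=(s,s')$, and put

$$X_a=\langle y,Af-\bar Af\rangle,\qquad Y_a=\sum_{ij}y_i\zeta_{ij}(Tf_j).$$

*Smoothing.* Put $\lambda=n^{-2\kappa}$. For a nondecreasing step function $u$, let $\Delta(z)=u(z+\lambda)-u(z)$ and $F=u|u|$. Then $\Delta(z)^2\le2\{F(z+\lambda)-F(z)\}$. All jumps lie in $|z|\le C\sqrt L$, so Mills' ratio gives

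$$\|\Delta\|^2\le C\lambda\sqrt L\int\min(\Phi,1-\Phi)\,dF\le C\lambda\sqrt L\,\|u\|^2 .$$

The last step holds because the integral is the mean absolute deviation of $F$ about a median.

Let $u^*(z)=\lambda^{-1}\int_0^\lambda u(z+t)\,dt$. Then $|u^*-u|\le|\Delta|$ and $(u^*)'=\Delta/\lambda$. Hence, for either direction of monotonicity,

$$\|u^*-u\|^2\lesssim\lambda\|u\|^2,\qquad \|(u^*)'\|^2\lesssim\|u\|^2/\lambda,\qquad \|(u^*)'\|_\infty\le2\|u\|_\infty/\lambda .$$

Define $X^*$ and $Y^*$ using $f_j^*$ in place of $f_j$. By Lemma 5.1, $\max_a|X_a-X_a^*|$ has $L^n$ norm $\lesssim n^{1-\kappa}$. The Gaussian maximal inequality gives the same bound for $\mathbb E\max_a|Y_a-Y_a^*|$.

*Covariances.* Gradients will be taken in the unfrozen entries of $\xi$. Let $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$, and put

$$\tau^\rho_{ab}=\langle\nabla X_a^*(\xi^\rho),\nabla X_b^*(\xi)\rangle.$$

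For Lipschitz $U$ and $V$, the Gaussian covariance identity states that

$$\operatorname{Cov}(U,V)=\int_0^1\mathbb E\langle\nabla U(\xi^\rho),\nabla V(\xi)\rangle\,d\rho.$$

Applying it given $\mathcal G$ and then averaging shows that $\mathbb EY_a^*Y_b^*=\int_0^1\mathbb E\tau_{ab}^\rho\,d\rho$.

Each $\tau_{ab}^\rho$ is a sum as in Lemma 5.1. Its terms are $\lesssim n^{-6\kappa}$ in absolute value, and their variances total $\lesssim n^{1-4\kappa}$. Therefore, uniformly in $\rho\in[0,1]$,

$$\Big\|\max_{a,b}|\tau^\rho_{ab}-\mathbb E\tau^\rho_{ab}|\Big\|_{L^n}\lesssim n^{1-2\kappa}. \tag{5}$$

*Interpolation.* Put $\beta=n^\kappa$ and

$$\Psi(x)=-\frac1\beta\log\sum_s\Big(\sum_{s'}e^{\beta x_{ss'}}\Big)^{-1}.$$

This function differs from $\min\max x$ by $\lesssim n^{1-\kappa}$. Its gradient is a probability vector, and $\sum_{a,b}|\partial_{ab}\Psi|\le4\beta$. Let

$$\varphi(t)=\mathbb E\big[\Psi(\sqrt t\,X^*+\sqrt{1-t}\,Y^*+\psi)\mid\mathcal G\big].$$

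Since $\mathbb E[X^*\mid\mathcal G]=0$, the covariance identity and Gaussian integration by parts give

$$\varphi'(t)=\frac12\int_0^1\sum_{a,b}\mathbb E\big[\partial_{ab}\Psi\cdot(\tau_{ab}^\rho-\mathbb E\tau_{ab}^\rho)\mid\mathcal G\big]\,d\rho.$$

By (5), $\varphi(1)-\varphi(0)$ has $L^n$ norm $\lesssim n^{1-\kappa}$.

*Concentration.* The Maurey–Pisier inequality (Pisier, 1986) states that, for a Lipschitz function $U$ of a standard Gaussian vector and $q\ge2$,

$$\|U-\mathbb EU\|_{L^q}\le C\sqrt q\,\big\|\|\nabla U\|_2\big\|_{L^q}.$$

Apply it given $\mathcal G$ to $U=\Psi(X^*+\psi)$, with $q=n^{1-4\kappa}$. We have $\|\nabla U\|_2^2\le\max_a\tau^1_{aa}$, whose $L^n$ norm is $\lesssim n^{1+2\kappa}$. Hence $\|U-\varphi(1)\|_{L^q}\lesssim n^{1-\kappa}$.

Combining these estimates with Markov's inequality shows that, with probability at least $1-e^{-q}$,

$$\big|\min\max(X+\psi)-\mathbb E_Y\min\max(Y+\psi)\big|\lesssim n^{1-\kappa}.$$

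*Gordon's inequality.* Let $G,g_0,g,g'$ have independent standard normal entries. For deterministic $u_s$, $v_{s'}$ and $\psi$, Gordon (1988, Lemma 3.1) shows that

$$\min_s\max_{s'}\{u_s^TGv_{s'}+g_0\|u_s\|\|v_{s'}\|+\psi\}$$

stochastically dominates

$$\min_s\max_{s'}\{\|v_{s'}\|\,g^Tu_s+\|u_s\|\,g'^Tv_{s'}+\psi\}.$$

Apply this to $Y$, with the vectors $y$ and $(Tf_j)_j$. Removing the $g_0$ term costs $\lesssim\sqrt n$ in expectation. ∎

There are at most $\exp(2k_0L)$ sets of at most $k_0$ rows, or of at most $k_0$ columns. We may therefore apply the lemma to all such frozen sets at once.

### 5.3 Existence of spurious fits

Choose a power of two $m$ with $2\delta\le1/m<4\delta$, and let

$$\mathcal K=\{Af:f\in\mathcal C_m^p\}.$$

This is a closed convex cone in $\mathbb R^n$.

**Proposition 5.6.** *Suppose $\liminf\gamma_n\ge\gamma>0$.*

*(i) If $\gamma>1$, then $\mathcal K=\mathbb R^n$ with high probability.*

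*(ii) If $\gamma\le1$ and $e$ is a deterministic unit vector with $\|e\|_\infty\lesssim n^{-1/2}$, then $\operatorname{dist}(e,\mathcal K)\le\sqrt{1-\gamma}+o_P(1)$.*

*Proof.* Discarding columns, we may assume that $p\log m/n\to\gamma$. Then $n\lesssim p\le n$. We study the polar cone

$$\mathcal K^\circ=\{y:\langle y,Af\rangle\le0\text{ for all }f\in\mathcal C_m^p\}.$$

As in Rudelson and Vershynin (2008), nearly sparse vectors are excluded first.

*Step 1: polar vectors are spread out.* Let $M_{ij}=\operatorname{sign}Z_{ij}$. The sign function belongs to $\mathcal C_m$, so $M^Ty\le0$ on $\mathcal K^\circ$. By Lemma 5.1, with high probability all such $y$ satisfy

$$\|M^Ty\|_1=-\langle y,M\mathbf 1\rangle\lesssim\sqrt p\,\|y\|_1 .$$

Given $W$, the entries of $M$ are independent. Symmetrization and contraction over columns (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|y\|_1\le1}\Big|\|M^Ty\|_1-\mathbb E\big[\|M^Ty\|_1\mid W\big]\Big|\le C\sqrt{pL}.$$

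Let $M'$ be a conditionally independent copy of $M$, and let $v_{ij}=\operatorname{Var}(M_{ij}\mid W)$. Khintchine's inequality yields

$$\mathbb E\big[|\langle M_j,y\rangle|\mid W\big]\ge c\,\mathbb E\Big[\Big(\sum_iy_i^2(M_{ij}-M'_{ij})^2\Big)^{1/2}\Bigm|W\Big]\ge\frac{c}{\|y\|_2}\sum_iy_i^2v_{ij}.$$

Since $\mathbb Ev_{ij}\ge\alpha$, Lemma 5.1 gives $\min_i\sum_jv_{ij}\ge\alpha p/2$ with high probability. The three displays now imply that, with high probability,

$$\|y\|_2\lesssim\|y\|_1/\sqrt n\qquad\text{for all }y\in\mathcal K^\circ. \tag{6}$$

*Step 2: reduction to finite sets.* Take a nonzero $y\in\mathcal K^\circ$, and let $I$ index its $k_0$ largest entries in absolute value. Write $y=u+w$, with $w$ supported on $I$ and $u$ on its complement.

By (6), $\|w\|_1\le\sqrt{k_0}\|y\|_2\lesssim n^{-3\kappa}\|y\|_1$. Hence $\|u\|_2\ge\|y\|_1/(2\sqrt n)$. Rescale $y$ so that $\|u\|_2=\sqrt n$, and round its entries to $n^{-3}\mathbb Z$. Then

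$$\big|\|u\|_2-\sqrt n\big|\le1,\qquad\|u\|_\infty\lesssim n^{3\kappa},\qquad\|w\|_1\lesssim n^{1-3\kappa}. \tag{7}$$

Let $\mathcal S'$ consist of the $f\in\mathcal N\cap\mathcal C_m^p$ with $\max_j\|f_j\|\le2/\sqrt p$. These satisfy $\|f_j\|_\infty\lesssim n^{-8\kappa}$, and the rounded vector obeys

$$\max_{f\in\mathcal S'}\langle y,Af\rangle\le1. \tag{8}$$

Let $\mathcal S_I$ be the set of lattice vectors satisfying (7). In case (ii), fix $t\in(\sqrt{1-\gamma},1)$ and require also that $\langle u,e\rangle\ge t\|u\|_2$. In case (i), add no constraint and put $t=0$. In both cases,

$$\mathbb E\max_{\mathcal S_I}|\langle g,u\rangle|\le\big(\sqrt{1-t^2}+o(1)\big)n.$$

*Step 3: comparison.* Apply Lemma 5.5 to the vectors $u$, with the rows $I$ frozen and

$$\psi=\langle u,\bar Af\rangle+\langle w,Af\rangle.$$

Its left side is $\min_y\max_f\langle y,Af\rangle$.

To bound its right side, let $\hat f_j$ be the projection of $\zeta_j$ onto $\mathcal C_m$. Put $f_j=\hat f_j/(\sqrt p\,\|\hat f_j\|)$, with $0/0=0$. We test every $y$ against the rounding $f^\sharp\in\mathcal S'$ of this tuple, which is independent of the data. It satisfies $|f^\sharp|\le1+o(1)$.

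Let $\Xi=\sum_j\zeta_j(Tf_j^\sharp)$. By unbiasedness, Lemma 5.4 and (4),

$$\mathbb E\Xi=(1+o(1))\sqrt{p\log m},\qquad\mathbb E|\Xi|=O(\sqrt n).$$

By Lemmas 5.1 and 5.4(i),

$$\mathbb E\|\bar Af^\sharp\|_2^2\le2Kn\sum_j\mathbb E\|\bar f_j^\sharp\|^2=o(n),\qquad\mathbb E\|Af^\sharp\|_\infty\lesssim1 .$$

In view of (7), $|\psi|$ at $f^\sharp$ is bounded, for all $I$ and $y$, by one variable of mean $o(n)$. With high probability its conditional mean given the data is also $o(n)$. Consequently, with high probability and for all $I$,

$$\min_{y\in\mathcal S_I}\max_{f\in\mathcal S'}\langle y,Af\rangle\ge\big(\sqrt\gamma-\sqrt{1-t^2}-o(1)\big)n .$$

The coefficient is positive, so no member of $\mathcal S_I$ satisfies (8).

In case (i), this gives $\mathcal K^\circ=\{0\}$ and hence $\mathcal K=\mathbb R^n$. In case (ii), every rescaled and rounded polar vector has $\langle u,e\rangle<t\|u\|_2$ and $|\langle w,e\rangle|=o(\sqrt n)$. Therefore

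$$\operatorname{dist}(e,\mathcal K)=\max\{\langle y,e\rangle:y\in\mathcal K^\circ,\ \|y\|_2\le1\}\le t+o(1).$$

Let $t$ decrease to $\sqrt{1-\gamma}$. ∎

### 5.4 Absence of spurious fits

Adjoin a column $Z_0$ such that the enlarged correlation matrix satisfies Assumption 1. This column will always be frozen, and $Af$ still involves only columns $1,\dots,p$. Write

$$Z_0=\mu+\sigma_\alpha\varepsilon,\qquad\mu=\mathbb E[Z_0\mid W_1,\dots,W_p].$$

Here $\varepsilon\sim N(0,I_n)$ is independent of $(W_j,\xi_j)_{j\ge1}$, and $\alpha\le\sigma_\alpha^2\le1$. The Schur complement formula gives $\sigma_\alpha^2=1/\Omega^0_{00}+O(\alpha)$, with a constant depending only on $K$.

Let $\operatorname{sd}(x)$ be the sample standard deviation of $x\in\mathbb R^n$, and put $B=4\delta^{-1/2}$.

**Proposition 5.7.** *Suppose $\limsup\gamma_n\le\gamma<\gamma'<1$. With high probability, no nonzero pair $(t,f)\in[0,\infty)\times\mathcal H_B^p$ satisfies*

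$$\operatorname{sd}(tZ_0+Af)\le t\sigma_\alpha\sqrt{1-\gamma'}. \tag{9}$$

*Proof.* Note that $p=o(n)$. Given a solution of (9), write $\theta_j=\|f_j\|$ and scale so that

$$t+n^{-1/2}\sum_j\theta_j=1.$$

*Step 1: solutions are spread out.* This step follows the small-ball idea of Koltchinskii and Mendelson (2015). With high probability $\operatorname{sd}(Z_0)\le2$, so (9) gives $\operatorname{sd}(Af)\le3t$. Lemma 5.2 then gives

$$n^{-1}\|Af\|_1\le3t+n^{-1}R(\mathbf 1)\sum_j\theta_j\lesssim1 .$$

Let $z=w+\sqrt\alpha\,x$ be a fresh row, decomposed in the same way as $Z$. By symmetrization and contraction over rows, and Lemma 5.2,

$$\mathbb E\sup_{f\in\mathcal H_B^p,\ \sum\|f_j\|\le\sqrt n}\ \Big|n^{-1}\|Af\|_1-\mathbb E_z\Big|\sum_jf_j(z_j)\Big|\,\Big|\lesssim1 .$$

Thus, with high probability, every scaled solution has $\mathbb E_z|\sum_jf_j(z_j)|\lesssim1$.

Let $z'$ be a conditionally independent copy of $z$ given $w$, and put $D_j=f_j(z_j)-f_j(z_j')$. Let $\theta_{(k)}>0$ be the $k$th largest $\theta_j$. Let $Q=\sum D_j^2/\theta_j^2$, summed over the indices of the $k$ largest $\theta_j$.

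Then $2\alpha k\le\mathbb EQ\le2k$, and $\operatorname{Var}Q\le CkB^2$ by Lemma 5.1. The inequalities of Khintchine and Hölder give

$$\mathbb E_z\Big|\sum_jf_j(z_j)\Big|\ge c\,\theta_{(k)}\mathbb EQ^{1/2}\ge c\,\theta_{(k)}\frac{(\mathbb EQ)^{3/2}}{(\mathbb EQ^2)^{1/2}}\ge\frac{c'\,\theta_{(k)}\,k}{\sqrt{k+B^2}} .$$

Hence $\theta_{(k)}\lesssim\sqrt{k+B^2}/k$. Let $J$ index the $\min(k_0,p)$ largest $\theta_j$. Since $B\le4n^{1/2-8\kappa}$, we conclude that

$$\sum_{j\in J}\|f_j\|\lesssim n^{1/2-3\kappa},\qquad\max_{j\notin J}\|f_j\|_\infty\lesssim n^{-5\kappa}. \tag{10}$$

*Step 2: reduction to finite sets.* Let $f_J$ and $f_{J^c}$ be the parts of the tuple inside and outside $J$. We have $|f_{J^c}|\ge\sqrt{\alpha/n}\sum_{j\notin J}\theta_j$, so (10) gives $t\sigma_\alpha+|f_{J^c}|\ge\sqrt\alpha-o(1)$. Multiplying the pair by a bounded factor, we can arrange that

$$t^2\sigma_\alpha^2+|f_{J^c}|^2=1.$$

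Delete components of norm below $n^{-2}$, round $t$ to $n^{-1}\mathbb Z$, and apply Lemma 5.3. By (2), (3) and independence, the expectation over the rounding satisfies

$$\mathbb E\|Af^\sharp-Af\|_2^2\le Cn\sum_j\eta_j^2\|f_j\|^2\le Cn/L^2 .$$

Some realization therefore satisfies (9) up to an additive $O(1/L)$.

Let $\mathcal S_J$ be the set of pairs with $0\le t\in n^{-1}\mathbb Z$ and $f\in\mathcal N\cap\mathcal H_{2B}^p$ that satisfy (10) and

$$\big|t^2\sigma_\alpha^2+|f_{J^c}|^2-1\big|\le C/L.$$

For a sufficiently large constant $C'$, consider the set

$$\{y\perp\mathbf 1:\ \|y\|_\infty\le L,\ \|y\|_2\le(1+C'/L)\sqrt n\}.$$

Let $\mathcal S'$ be an $n^{-3}$-net of this set in the sup norm, containing $0$. We have shown that a solution of (9) yields a set $J$ with

$$\min_{(t,f)\in\mathcal S_J}\max_{y\in\mathcal S'}\Big\{\langle y,tZ_0+Af\rangle-nt\sigma_\alpha\sqrt{1-\gamma'}\Big\}\le o(n). \tag{11}$$

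*Step 3: comparison.* Apply Lemma 5.5 to the tuples $f_{J^c}$, with the columns $J\cup\{0\}$ frozen. The expression on its right side is

$$\begin{aligned}&\big\langle y,\,|f_{J^c}|g+t\sigma_\alpha\varepsilon\big\rangle+\big\langle y,\,t\mu+Af_J+\bar Af_{J^c}\big\rangle\\&\qquad+\|y\|_2\sum_{j\notin J}\zeta_j(Tf_j)-nt\sigma_\alpha\sqrt{1-\gamma'}.\end{aligned} \tag{12}$$

Let $g^\circ$ and $\varepsilon^\circ$ be $g$ and $\varepsilon$ with their sample means removed. With high probability their sup norms are at most $L/2$ and their Gram matrix is $n(I_2+O(1/L))$. On this event, choose $y$ to be a net point nearest to

$$|f_{J^c}|g^\circ+t\sigma_\alpha\varepsilon^\circ.$$

The first term of (12) is then $n+o(n)$. Off this event, choose $y=0$, for which (12) is at least $-2n$.

For the second term, let $e$ be $g^\circ$ or $\varepsilon^\circ$. Each is independent of $(W_j,\xi_j)_{j\ge1}$ and has covariance at most $I_n$. By (10) and the Cauchy–Schwarz inequality, $|\langle e,t\mu+Af_J+\bar Af_{J^c}\rangle|$ is at most

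$$C|\langle e,\mu\rangle|+L^Cn^{1/2-3\kappa}R(e)+C\Big(\sum_{j}\sum_{k\ge1}r^{2k}\langle e,H_k(W_j/r)\rangle^2\Big)^{1/2}.$$

This bound does not depend on $J$, $t$ or $f$. Its mean is $O(\sqrt n+L^Cn^{1-3\kappa}+\sqrt{np})=o(n)$. With high probability, so is its conditional mean given the data.

Define $\Theta_j$ from $\zeta_j$ and $\mathcal H_{2B}$ as in Lemma 5.4(ii). By the Cauchy–Schwarz inequality, the last two terms of (12) are together at least

$$-(1+o(1))\,n\Big(n^{-1}\sum_j\Theta_j^2+1-\gamma'\Big)^{1/2}.$$

Lemma 5.4(ii) gives $\mathbb E\sum_j\Theta_j^2\le(\gamma+o(1))n$. By Jensen's inequality, with high probability and for all $J$, the left side of (11) is at least

$$\big(1-\sqrt{1+\gamma-\gamma'}-o(1)\big)n.$$

Since $\gamma<\gamma'$, this contradicts (11). ∎

### 5.5 Proofs of Theorems 4.1 and 4.2

We first relate the population classes to the sample classes. Both of the following statements hold with high probability when $p\le n$.

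(a) Every $f\in\mathcal C_m$ is constant on the $\delta n$ smallest and the $\delta n$ largest entries of each column. Indeed, both tails have mass at least $2\delta$, so Chernoff's inequality applies.

(b) Every component of a member of $\mathcal M_\delta$ agrees on the sample, up to a constant, with a nonzero member of $\mathcal H_B$. Indeed, no two entries of a column share a cell, except with probability at most $pn^2/N$. The sample values therefore extend to a monotone step function with the same range. After centering, its sup norm is at most $2\delta^{-1/2}$, and (2) shows that its norm is at least $1/2$.

*Proof of Theorem 4.1.* For (i), the case $p\ge n$ is trivial. Otherwise, choose $u\in\mathcal W_\delta$ with only the required ties. Proposition 5.6(i) gives $\phi\in\mathcal C_m^p$ with $A\phi=-Au$. By (a), the standardized functions $u_j+\phi_j$ form a member of $\mathcal W_\delta$ with no further ties. They are linearly dependent on the sample, so (1) applies.

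For (ii), adjoin an independent column $Z_0$. By (b), a null vector of $S_n(f)$ would give a nonzero solution of (9) with $t=0$. Proposition 5.7 excludes this. The sample values allowed by either class form a compact set, so $\log|S_n(f)|$ attains its minimum. A minimizer $f$, together with $\Omega=S_n(f)^{-1}$, is a joint fit. ∎

*Proof of Theorem 4.2.* Relabel variable $j$ as $0$, and put $\sigma^2=1/\Omega^0_{00}\ge1/K$. The empirical laws of the scores $\tilde h_0$ and of $Z_0$ both converge in probability to $\nu$ in quadratic Wasserstein distance. The two vectors are ordered alike, so their distance is $o_P(\sqrt n)$. We may therefore use $Z_0$ as the response.

For the lower bound, we need only consider $\gamma<1$. By (b) and Proposition 5.7 with $t=1$,

$$\hat\sigma_0^2\ge(1-\gamma')\sigma_\alpha^2-o_P(1).$$

Let $\gamma'$ decrease to $\gamma$ and $\alpha$ decrease to zero.

For the upper bound, write $Z_0=\sum_{k\ge1}\beta_kZ_k+\sigma\varepsilon'$. Here $\varepsilon'\sim N(0,I_n)$ is independent of the other columns, and $\|\beta\|_2\le K$. Reversing the sign of a column changes neither Assumption 1 nor the infimum over $\mathcal W_\delta$, so we may assume $\beta_k\ge0$.

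Let $\chi\in\mathcal C_m$ be the average of the identity function over $m$ equiprobable intervals. It converges to the identity in $L^2(\nu)$. Lemma 5.1 then shows that $\sum_k\beta_kZ_k$ is within $o_P(\sqrt n)$ of $\sum_k\beta_k\chi(Z_k)\in\mathcal K$. Since $\mathcal K$ is a convex cone, (a) gives

$$\sqrt n\,\hat\sigma_0\le\sigma\operatorname{dist}(\varepsilon',\mathcal K)+o_P(\sqrt n).$$

If $\gamma=0$, bound the distance by $\|\varepsilon'\|_2$. Otherwise, condition on $\varepsilon'$ and apply Proposition 5.6(ii) to $e=\varepsilon'/\|\varepsilon'\|_2$, with $\min(\gamma,1)$ in place of $\gamma$. ∎

*Proof of Corollary 4.4.* Part (i) is Theorem 4.1(i), applied to the clique and followed by (1).

In (ii), the case $d\ge n$ is trivial. If $d<n$, take $\delta\sim n^{-1+\epsilon/2}$, so that $\liminf d\log(1/\delta)/n>1$. Repeat the proof of Theorem 4.1(i) with strictly increasing $u_j$. The resulting sample values are strictly increasing, so they extend to smooth bijections with positive derivatives. The Jacobian term is then a finite constant, and (1) applies. ∎

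## 6. Concluding Remarks

We have shown that a monotone transformation Winsorized at level $\delta$ acts as $\log(1/\delta)$ linear regressors, both for the existence of the joint fit and for the bias of conditional variances. Lemma 5.4 explains why $\Sigma$ does not enter. Nearly all of these degrees of freedom lie in Hermite components of high order, on which a well-conditioned Gaussian copula behaves like independence.

The lower bound concerns joint fitting and spectral guarantees that are uniform over transformations. It is not a minimax bound against two-step or rank-based estimators, and it identifies a regime in which fixing the transformations first is an advantage. It also shows that, for joint fitting, the Winsorization level determines the required sample size. Our sufficiency proof does not cover $\delta=n^{-1+o(1)}$ or unbounded spectra, and we leave those thresholds open.
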